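# Efficient Sampling on Positive Definite Matrices via Plurisubharmonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** General guarantees for sampling $d\pi\propto e^{-h}\,d\mathrm{vol}$ on a negatively curved manifold either assume isoperimetry or require $h$ to be convex enough to cancel the Ricci curvature. We remove this requirement on Hermitian positive definite matrices, and on the symmetric space of every complex reductive group. We ask only that the second-order test for geodesic convexity hold in all complex directions. Squared distances, Tyler's objective, matrix and tensor normal losses, and all Kempf–Ness functions pass this test. For such potentials we prove a Poincaré inequality with no Ricci term, and we give polynomial-time algorithms for sampling, integration and volume computation. In particular, Fréchet-mean posteriors with polynomially conditioned data can be sampled efficiently at every temperature. The complex structure is essential: we give an explicit family of geodesically convex potentials for which sampling takes polynomial time over Hermitian matrices and is NP-hard over real symmetric matrices.

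## 1 Introduction

A standard way to sample $d\pi\propto e^{-h}\,d\mathrm{vol}$ on a Riemannian manifold $M$ is to discretize the Langevin diffusion

$$dX_t=-\tfrac12\operatorname{grad}h(X_t)\,dt+dB_t. \tag{1.1}$$

Cheng, Zhang and Sra [9] bounded the error of the exponential-map discretization of (1.1) in terms of intrinsic quantities. To bound the mixing time, they need $h$ to be strongly convex at large distances, with a modulus exceeding the size of the negative Ricci curvature. Their rate deteriorates exponentially with the size of the region where this fails. The basic polynomial case is the $CD(\cdot,\infty)$ condition

$$\operatorname{Hess}h+\operatorname{Ric}\succeq\alpha>0. \tag{1.2}$$

On $n\times n$ Hermitian positive definite matrices, the Ricci curvature is $-n/2$ in every traceless direction. So (1.2) demands a convexity modulus that grows with $n$. In Euclidean space, convexity alone suffices [2, 14]. We ask what should replace (1.2) in negative curvature.

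### Motivation for going beyond (1.2)

Many objectives on positive definite matrices are geodesically convex. They arise in matrix averaging and robust scatter estimation [24], Kronecker-structured covariance models [15], and operator and tensor scaling [8]. Their minimization has a well-developed algorithmic theory.

Bayesian inference for the same models requires samples from $e^{-h}$, and model selection requires its integral. Condition (1.2) can fail when data are scarce or degenerate, which is when posterior uncertainty matters most.

## 2 Overview of Main Contributions

**The first contribution** is a Poincaré inequality in which Ricci curvature does not appear (Theorem 1). A smooth $h$ is geodesically convex when

$$D^2h(X)[U,U^*]+Dh(X)[U^*X^{-1}U]\ge0 \tag{2.1}$$

for all Hermitian $U$, where $D$ is the ordinary derivative. We call $h$ *completely convex* when (2.1) holds for all complex $U$. Equivalently, $g\mapsto h(g^*g)$ is plurisubharmonic.

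If $h$ is completely convex with modulus $\alpha$, then (1.1) relaxes at rate $\alpha$ in every dimension. With no modulus at all, the law of $\log X$ on $\{e^{-R}I\prec X\prec e^RI\}$ has *Euclidean* Poincaré constant at most $2nR^2(1+R)$.

The tool is Hörmander's $L^2$ estimate [20]. Combining it with a symmetry that forces holomorphic functions to be constant is an idea of Berndtsson [5] and Cordero-Erausquin [10], developed for group actions by Deng, Zhang and Zhou [13]. Those works use it to prove Prékopa-type theorems. Invariant plurisubharmonic functions on reductive groups were studied by Azad and Loeb [4]. The additional observation here is that the exponentially large weights in Hörmander's estimate cancel in the logarithmic chart.

**The second contribution** is a polynomial-time algorithm for sampling and integration with completely convex potentials (Theorem 2). On diagonal matrices, complete convexity is ordinary convexity in $\log X$. The theorem is therefore a noncommutative extension of log-concave sampling [2], and it gives an analogue of the Dyer–Frieze–Kannan volume algorithm [14].

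The closest earlier results do not cover this regime. Goyal and Shetty [17] need nonnegative curvature. Zhan and Sugiyama [25] use (1.2). Guan, Balasubramanian and Ma [18] assume a log-Sobolev inequality. Jiang [21] assumes an isoperimetric inequality, and verifies it in examples through (1.2) or by perturbation.

**The third contribution** is that the analogous algorithmic statement for real matrices fails unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 3). One formula for $h$ gives a tractable problem over $\mathbb C$ and an NP-hard one over $\mathbb R$. Negative curvature was known to obstruct acceleration in geodesically convex optimization [11, 19]. For sampling it can rule out polynomial time altogether.

## 3 Preliminaries: Key Assumptions and Notation

We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|$ for the operator norm, $S(t)=\sinh(t)/t$ and $\operatorname{ad}_xZ=xZ-Zx$. The letter $C$ denotes absolute constants. The positive definite cone $\mathcal P_n(\mathbb F)$, for $\mathbb F=\mathbb R$ or $\mathbb C$, carries the metric $\operatorname{tr}(X^{-1}UX^{-1}U)$, with distance $\mathrm d$.

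Let $G\subseteq GL_n(\mathbb C)$ be a connected algebraic subgroup closed under $g\mapsto g^*$. Every connected complex reductive group has such a realization. Let $K=G\cap U(n)$, let $\mathfrak g$ be the Lie algebra of $G$, and let $\mathfrak p$ be its Hermitian part. The state space is

$$M=\{g^*g:g\in G\}=\exp(\mathfrak p),\qquad d=\dim M\le n^2 .$$

It is totally geodesic in $\mathcal P_n(\mathbb C)$. Examples are $\mathcal P_n(\mathbb C)$, products of such cones, and $\mathbb R^n$ realized as diagonal matrices.

We write $X=e^x$, and $\tilde f(x)=f(e^x)$ for a function $f$ on $M$. Set $\Gamma_f=X^{-1/2}(\operatorname{grad}f)X^{-1/2}\in\mathfrak p$, so that $|\Gamma_f|$ is the Riemannian length of the gradient. The derivative of $e^x$ in direction $v$ is $X^{1/2}\big(S(\tfrac12\operatorname{ad}_x)v\big)X^{1/2}$. Hence

$$\nabla\tilde f=S(\tfrac12\operatorname{ad}_x)\Gamma_f,\qquad d\mathrm{vol}=\mathcal J(x)\,dx,\qquad \mathcal J(x)=\det S(\tfrac12\operatorname{ad}_x)|_{\mathfrak p}. \tag{3.1}$$

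Let $B_R=\{e^x\in M:\|x\|<R\}$, which we also regard as a subset of $\mathfrak p$. Define

$$Z_R=\int_{B_R}e^{-h}\,d\mathrm{vol},\qquad d\pi_R=Z_R^{-1}\,\mathbf 1_{B_R}\,e^{-h}\,d\mathrm{vol}.$$

A continuous function on a complex manifold is *plurisubharmonic* (psh) if it is subharmonic along every holomorphic disc.

**Assumption 1 (complete convexity).** The function $h:M\to\mathbb R$ is continuous, and $g\mapsto h(g^*g)$ is psh on $G$.

For smooth $h$, define a Hermitian operator $\mathcal L_h(X)$ on $\mathfrak g$ by

$$\langle Z,\mathcal L_hZ\rangle=\partial_\zeta\partial_{\bar\zeta}\,h\big(X^{1/2}e^{\bar\zeta Z^*}e^{\zeta Z}X^{1/2}\big)\Big|_{\zeta=0}. \tag{3.2}$$

Expanding the exponentials gives the left side of (2.1) with $U=X^{1/2}ZX^{1/2}$. Assumption 1 says that $\mathcal L_h\succeq0$. Hermitian directions $Z$ trace out geodesics, so completely convex functions are geodesically convex.

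**Assumption 2 (regularity).** The function $\tilde h$ is $L$-Lipschitz on $B_{R+2}$ in the Frobenius norm.

The following two lemmas, proved in Appendix A, make the assumptions easy to check.

**Lemma 1.** *The following functions of $X=g^*g$ are completely convex.*

1. *$|\Phi(g)|^2$, where $\Phi:G\to\mathbb C^N$ is holomorphic and $|\Phi(kg)|=|\Phi(g)|$ for $k\in K$; also $\log|\Phi(g)|$, if $\Phi$ has no zeros.*
2. *Any symmetric convex function of the log-eigenvalues of $P^{-1}X$, where $P\succ0$.*
3. *Nonnegative combinations and finite maxima of completely convex functions.*

**Lemma 2.**

1. *If $|\Gamma_h|\le L_1$ on $B_{R+2}$, then Assumption 2 holds with $L=e^{R+2}L_1$.*
2. *If $b^{-1}I\preceq P\preceq bI$, then $x\mapsto\mathrm d(e^x,P)$ is $b$-Lipschitz on all of $\mathfrak p$.*

### 3.1 An illustrative example: Bayesian covariance estimation

By Lemma 1, each of the following losses satisfies Assumption 1, whatever the data, provided it is finite.

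| Model | Loss |
|---|---|
| Fréchet (Karcher) mean | $\frac12\sum_iw_i\,\mathrm d(X,P_i)^2$, with $w_i\ge0$ |
| Tyler's scatter model, $N$ samples | $n\sum_i\log(v_i^*X^{-1}v_i)+N\log\det X$ |
| Tensor normal model, precision $X_1\otimes\dots\otimes X_p$ | $\sum_i\langle v_i,(X_1\otimes\dots\otimes X_p)v_i\rangle-\sum_jc_j\log\det X_j$ |
| Operator scaling | $\log\det\big(\sum_iA_i^*XA_i\big)-\log\det X$ |

For the last row, the Cauchy–Binet formula writes the determinant as a sum of squared moduli of polynomials in $g$. Terms $\log\det X$ may have either sign, since $\det g$ and $1/\det g$ are both holomorphic. The same rule covers every Kempf–Ness function $\log|\tau(g)v|$, where $\tau$ is a rational representation that is unitary on $K$.

## 4 A Poincaré Inequality without a Ricci Term

**Theorem 1.** *Let $0<R\le\infty$, $\alpha>0$ and $f\in C^1(B_R)$. Variances and expectations are taken under $\pi_R$.*

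*(a) If $h$ is smooth and $\mathcal L_h\succeq\alpha$, then*
$$\operatorname{Var}f\le\alpha^{-1}\,\mathbb E|\Gamma_f|^2 .$$

*(b) If $h-\frac\alpha2\mathrm d(\cdot,I)^2$ is completely convex, then*
$$\operatorname{Var}f\le\alpha^{-1}\,\mathbb E\big[(1+\|x\|)\,|\nabla\tilde f|^2\big].$$

*(c) If $h$ is completely convex and $R<\infty$, then*
$$\operatorname{Var}f\le2nR^2(1+R)\,\mathbb E|\nabla\tilde f|^2\qquad\text{and}\qquad\operatorname{Var}f\le2nR^2S(2R)\,\mathbb E|\Gamma_f|^2 .$$

The proof is in Appendix B.

### Discussion of Theorem 1

**Part (a) has the Euclidean constant.** With $R=\infty$, it says that the $\chi^2$-divergence along (1.1) decays like $e^{-\alpha t}$. By Lemma 5, it applies to
$$h=\ell+\tfrac\alpha4\operatorname{tr}(X^2+X^{-2})$$
for every smooth completely convex $\ell$ and every $\alpha>0$. The regularizer has Hessian $2\alpha$ at $I$, which may be arbitrarily far below the $n/2$ required by (1.2).

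**The logarithmic chart matters at large radius.** Take $G=SL_2(\mathbb C)$ and $h=\frac\alpha2\mathrm d(\cdot,I)^2$ with $\alpha$ small. The mass lies at distance of order $1/\alpha$ from $I$, where spheres are exponentially large, and (1.1) needs exponential time to travel around them. The constants in the logarithmic chart remain polynomial.

### Proof Sketch of Theorem 1

Lift $f$ to $F(g)=f(g^*g)$. The volume of $M$ lifts to Haar measure on $G$, which is the squared modulus of a holomorphic volume form. It therefore contributes no curvature to Hörmander's estimate.

That estimate gives a solution $u$ of $\bar\partial u=\bar\partial F$ with controlled norm, and we may take $u$ to be $K$-invariant. Then $F-u$ is holomorphic and $K$-invariant, hence constant. So the squared norm of $u$ bounds the variance of $f$.

For the squared distance, the resulting weight on the $(i,j)$ entry of $\Gamma_f$ is $S(t)$, where $t$ is a difference of log-eigenvalues. The change of coordinates (3.1) absorbs $S(t/2)^2$, and the quotient is only $(t/2)\coth(t/2)$.

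## 5 Sampling and Integration in Polynomial Time

We count evaluations of $h$. Each one is accompanied by a polynomial amount of linear algebra.

**Theorem 2.** *Let $R\ge1$ and $0<\varepsilon\le\frac12$, and let $h$ satisfy Assumptions 1 and 2. Put*
$$\Theta=(L+d)R\sqrt n+\log(1/\varepsilon).$$

*(a) One can draw a sample within total variation distance $\varepsilon$ of $\pi_R$ using $O\big(ndR^3\Theta^3\log(1/\varepsilon)\big)$ evaluations of $h$. No warm start is needed.*

*(b) One can estimate $Z_R$ within a factor $1\pm\varepsilon$, with probability at least $3/4$, using $\operatorname{poly}(n,L,R,1/\varepsilon)$ evaluations.*

**Corollary 1.**

*(a) (Fréchet posteriors.) Let $h=\frac12\sum_iw_i\,\mathrm d(X,P_i)^2$, where $w_i>0$, $\alpha=\sum_iw_i$ and $b^{-1}I\preceq P_i\preceq bI$. Then $\pi\propto e^{-h}\mathrm{vol}$ on all of $M$ can be sampled to accuracy $\varepsilon$ with $\operatorname{poly}(n,b,\alpha,1/\alpha,\log(1/\varepsilon))$ evaluations.*

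*(b) (General losses.) Let $a\ge3$, and let $h$ be completely convex with $|\Gamma_h|\le L_1$ on $B_{2+\log a}$. Then its Gibbs distribution on $\{X\in M:a^{-1}I\prec X\prec aI\}$ can be sampled to accuracy $\varepsilon$ with $\operatorname{poly}(n,a,L_1,\log(1/\varepsilon))$ evaluations.*

*(c) (Volumes.) Let $R\ge1$, and let $\phi$ satisfy Assumptions 1 and 2 with $\phi(I)\le-1$. Then the volume of $\{\phi\le0\}\cap B_R$ can be estimated within a factor $1\pm\varepsilon$ with $\operatorname{poly}(n,L,R,1/\varepsilon)$ evaluations of $\phi$.*

The proofs are in Appendix C.

### Discussion of Theorem 2

Neither smoothness nor strong convexity is required. Corollary 1(b) covers the models of Section 3.1, with tensor order fixed, under the invariant prior truncated to polynomially conditioned matrices. It needs no lower bound on the sample size and no randomness in the data.

**There are three limitations.** The exponents are large, and we have not optimized them. The sampler is a Metropolis walk on $\log X$, not the discretization of (1.1) studied in [9]. Finally, the cost in Corollary 1(b) is polynomial in $a$. We obtain a cost polynomial in $\log a$ only when $L$ is itself polynomial in $\log a$, as for Fréchet posteriors.

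### Proof Sketch of Theorem 2

We replace the boundary of $B_R$ by a steep completely convex penalty and run a Metropolis ball walk in $\mathfrak p$. Smoothing a test function at the scale of one step transfers Theorem 1(c) to the walk, up to an exponentially small boundary error. Starting from the unit ball then costs a further factor $O(\Theta)$. Integration follows by annealing from a narrow Gaussian, and every intermediate potential is completely convex.

## 6 Hardness over Real Matrices

Let $\Sigma=\operatorname{diag}(1,-1,\dots,-1)$, regarded also as a 2-tensor. An *instance* consists of integers $n\ge2$, $a\ge3$, $\beta\ge0$, $T\ge0$ and a nonzero tensor $v\in(\mathbb Z^n)^{\otimes4}$, all written in unary. It defines the potential

$$h(X)=\beta\log\langle v,X^{\otimes4}v\rangle+T\,\big\langle\Sigma,\big(X^{\otimes2}+(X^{-1})^{\otimes2}\big)\Sigma\big\rangle. \tag{6.1}$$

Let $\pi^{\mathbb F}$ and $Z^{\mathbb F}$ be its Gibbs distribution and partition function on $\{X\in\mathcal P_n(\mathbb F):a^{-1}I\prec X\prec aI\}$. In this section a sampler returns the entries of its sample to any requested polynomial number of bits.

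**Theorem 3.**

*(a) In randomized time polynomial in the instance size and $1/\varepsilon$, one can sample $\pi^{\mathbb C}$ within total variation $\varepsilon$ and estimate $Z^{\mathbb C}$ within a factor $1\pm\varepsilon$.*

*(b) Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm samples $\pi^{\mathbb R}$ within total variation $1/4$, or estimates $Z^{\mathbb R}$ within a factor $2^n$.*

The proof is in Appendix D.

### Discussion of Theorem 3

Over both fields, (6.1) is geodesically convex and polynomially Lipschitz on a convex domain. The projected subgradient method [26] therefore minimizes it to inverse-polynomial accuracy in polynomially many steps. The fields differ only when we sample or integrate.

Theorem 3 concerns the family (6.1). It does not decide the complexity of Fréchet posteriors over $\mathbb R$.

### Proof Sketch of Theorem 3

Part (a) follows from Theorem 2. For (b), a large $T$ confines a real matrix $X$ to a thin tube around a copy of hyperbolic space. Volume growth pushes the mass outward, even against the first term of (6.1) with $\beta$ proportional to $n$. At large radius, that term measures an arbitrary real quartic in the direction of $X$. We choose a nonnegative quartic that has a real zero exactly when a given formula is satisfiable.

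## References

[1] C. Andrieu, A. Lee, S. Power, A. Q. Wang. Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.*, 2022.

[2] D. Applegate, R. Kannan. Sampling and integration of near log-concave functions. *STOC*, 1991.

[3] R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.

[4] H. Azad, J.-J. Loeb. Plurisubharmonic functions and the Kempf–Ness theorem. *Bull. London Math. Soc.*, 1993.

[5] B. Berndtsson. Prékopa's theorem and Kiselman's minimum principle for plurisubharmonic functions. *Math. Ann.*, 1998.

[6] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[7] D. Burago, S. Ivanov, Y. Kurylev. A graph discretization of the Laplace–Beltrami operator. *J. Spectr. Theory*, 2014.

[8] P. Bürgisser, C. Franks, A. Garg, R. Oliveira, M. Walter, A. Wigderson. Towards a theory of non-commutative optimization. *FOCS*, 2019.

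[9] X. Cheng, J. Zhang, S. Sra. Efficient sampling on Riemannian manifolds via Langevin MCMC. *NeurIPS*, 2022. arXiv:2402.10357.

[10] D. Cordero-Erausquin. On Berndtsson's generalization of Prékopa's theorem. *Math. Z.*, 2005.

[11] C. Criscitiello, N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. arXiv:2111.13263.

[12] J.-P. Demailly. *Analytic Methods in Algebraic Geometry*. International Press, 2012.

[13] F. Deng, H. Zhang, X. Zhou. Positivity of direct images of positively curved volume forms. *Math. Z.*, 2014.

[14] M. Dyer, A. Frieze, R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM*, 1991.

[15] C. Franks, R. Oliveira, A. Ramachandran, M. Walter. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

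[16] M. Garey, D. Johnson. *Computers and Intractability*. Freeman, 1979.

[17] N. Goyal, A. Shetty. Sampling and optimization on convex sets in Riemannian manifolds of non-negative curvature. *COLT*, 2019.

[18] Y. Guan, K. Balasubramanian, S. Ma. Riemannian proximal sampler for high-accuracy sampling on manifolds. arXiv:2502.07265.

[19] L. Hamilton, A. Moitra. No-go theorem for acceleration in the hyperbolic plane. arXiv:2101.05657.

[20] L. Hörmander. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Math.*, 1965.

[21] M. Jiang. Mixing of geodesic walk Metropolis on Riemannian manifolds. arXiv:2612.42045.

[22] M. Röckner, F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.*, 2001.

[23] T. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

[24] S. Sra, R. Hosseini. Conic geometric optimization on the manifold of positive definite matrices. *SIAM J. Optim.*, 2015.

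[25] Z. Zhan, M. Sugiyama. Riemannian Langevin dynamics: strong convergence of geometric Euler–Maruyama scheme. arXiv:2603.03626.

[26] H. Zhang, S. Sra. First-order methods for geodesically convex optimization. *COLT*, 2016.

## Contents of the Appendices

- Appendix A proves Lemmas 1 and 2.
- Appendix B proves Theorem 1 from Hörmander's estimate.
- Appendix C proves Theorem 2 and Corollary 1.
- Appendix D proves Theorem 3.

Standard facts on the geometry of $\mathcal P_n$ can be found in [3].

## A Completely Convex Functions

**Proof of Lemma 1.** Parts 1 and 3 are standard properties of psh functions. The invariance in part 1 ensures that the function depends only on $g^*g$.

For part 2, let $\lambda_1\ge\dots\ge\lambda_n$ be the log-eigenvalues of $P^{-1}g^*g$. The partial sums
$$s_j=\lambda_1+\dots+\lambda_j=2\log\big\|\wedge^j(gP^{-1/2})\big\|$$
are psh, and $s_n$ is pluriharmonic. If $c_1\ge\dots\ge c_n$, it follows that
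$$\langle c,\lambda\rangle=\sum_{j<n}(c_j-c_{j+1})s_j+c_ns_n$$
is psh. By Legendre duality and the rearrangement inequality, a symmetric convex function $\varphi(\lambda)$ is the supremum of $\langle c,\lambda\rangle-\varphi^*(c)$ over such $c$. A continuous supremum of psh functions is psh. ∎

**Proof of Lemma 2.** The eigenvalues of $\frac12\operatorname{ad}_x$ have modulus at most $\|x\|$, and $S(t)\le e^{|t|}$. Part 1 follows from (3.1) and the convexity of $B_{R+2}\subset\mathfrak p$.

For part 2 we may take $G=GL_n(\mathbb C)$. Let $f=\frac12\mathrm d(\cdot,P)^2$, so that $\Gamma:=\Gamma_f=\log(X^{1/2}P^{-1}X^{1/2})$. Work in an eigenbasis of $x$, with eigenvalues $\lambda_i$, and put $t_{ij}=\lambda_i-\lambda_j$. Since $S(t/2)^2\le\cosh t$ and $|\Gamma_{ij}|=|\Gamma_{ji}|$,
$$|\nabla\tilde f|^2\le\sum_{i,j}\cosh(t_{ij})|\Gamma_{ij}|^2=|X^{-1/2}\Gamma X^{1/2}|^2 .$$
Moreover,
$$X^{-1/2}\Gamma X^{1/2}=\log(P^{-1}X)=P^{-1/2}\log(P^{-1/2}XP^{-1/2})P^{1/2}.$$
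This matrix has Frobenius norm at most $b\,\mathrm d(X,P)$. Dividing by $\mathrm d(X,P)$ gives the claim. ∎

## B Variance Bounds

### B.1 A Brascamp–Lieb inequality on $M$

We use the following published result.

**Lemma 3 (Hörmander [20]; Demailly [12, Ch. 5]).** *Let $\Omega$ be a Stein manifold of dimension $d$ with a nowhere vanishing holomorphic $d$-form $\sigma$, and let $|\sigma|^2$ be the associated measure. Let $\Psi$ be smooth and strictly psh, and let $H$ be continuous with $H-\Psi$ psh. For a $(0,1)$-form $\eta$, put*
$$|\eta|_\Psi^2=\sup_{\xi\ne0}\frac{|\sum_j\eta_j\bar\xi_j|^2}{\sum_{j,k}\Psi_{j\bar k}\,\xi_j\bar\xi_k}.$$
*If $\eta$ is $\bar\partial$-closed and the right side below is finite, then $\bar\partial u=\eta$ has a solution with*
$$\int_\Omega|u|^2e^{-H}|\sigma|^2\le\int_\Omega|\eta|_\Psi^2\,e^{-H}|\sigma|^2 .$$

This is the $L^2$ existence theorem for the $(d,1)$-form $\eta\wedge\sigma$, with Kähler form $i\partial\bar\partial\Psi$.

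**Lemma 4.** *Let $\psi$ be smooth on $M$ with $\mathcal L_\psi\succ0$. Suppose that $h-\psi$ is completely convex and $Z_R<\infty$. Then every $f\in C^1(B_R)$ satisfies*
$$\operatorname{Var}_{\pi_R}f\le\int\langle\Gamma_f,\mathcal L_\psi^{-1}\Gamma_f\rangle\,d\pi_R .$$

For diagonal matrices this is the Brascamp–Lieb inequality [6].

*Proof.* Assume that the right side is finite. Let $\Omega=\{g\in G:g^*g\in B_R\}$, and let $F,H,\Psi$ be the lifts of $f,h,\psi$.

**Step 1: The domain and the measure.** The group $G$ is a smooth affine variety, hence Stein. By Lemma 1, $\Omega$ is a sublevel set of a continuous psh function, so it is Stein. The polar decomposition identifies $\Omega$ with $K\times B_R$, so it is connected.

Let $\sigma$ be a right-invariant holomorphic $d$-form on $G$. Then $|\sigma|^2$ is Haar measure, and it is also left-invariant because $G$ is reductive. Its image under $g\mapsto g^*g$ is invariant under the transitive isometric action $X\mapsto A^*XA$ of $G$. The image is therefore a constant multiple of $\mathrm{vol}$. We scale $\sigma$ so that $e^{-H}|\sigma|^2$ on $\Omega$ has image $\pi_R$.

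**Step 2: The norm of $\bar\partial F$.** Left multiplication by $K$ is holomorphic and preserves $F$, $H$ and $\Psi$. So it suffices to compute at $g=X^{1/2}$. There,
$$\partial_{\bar\zeta}F(e^{\zeta Z}g)\big|_{\zeta=0}=\operatorname{tr}(Z^*\Gamma_f).$$
By (3.2), $|\bar\partial F|_\Psi^2=\langle\Gamma_f,\mathcal L_\psi^{-1}\Gamma_f\rangle$.

**Step 3: Invariance.** Apply Lemma 3 with $\eta=\bar\partial F$, and replace $u(g)$ by $\int_Ku(kg)\,dk$. This preserves the equation and does not increase the weighted norm.

Now $F-u$ is holomorphic and $K$-invariant. Its differential is complex linear and vanishes in the directions $Zg$ with $Z\in i\mathfrak p$. These directions span the tangent space over $\mathbb C$. Hence $F-u$ is a constant $c$, and
$$\operatorname{Var}_{\pi_R}f\le\int_\Omega|F-c|^2e^{-H}|\sigma|^2=\int_\Omega|u|^2e^{-H}|\sigma|^2 .$$
Lemma 3 and Step 2 finish the proof. ∎

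### B.2 Spectral potentials

**Lemma 5.** *Let $\psi(X)=\operatorname{tr}\varphi(\log X)$ with $\varphi$ smooth. In an eigenbasis of $x=\log X$, with eigenvalues $\lambda_i$,*
$$\langle Z,\mathcal L_\psi Z\rangle=\sum_{i,j}\frac{\varphi'(\lambda_i)-\varphi'(\lambda_j)}{e^{\lambda_i-\lambda_j}-1}\,|Z_{ij}|^2 ,$$
*where the quotient means $\varphi''(\lambda_i)$ if $\lambda_i=\lambda_j$. In particular, $\psi=\frac14\operatorname{tr}(X^2+X^{-2})$ satisfies $\mathcal L_\psi\succeq1$.*

*Proof.* Put $\chi=\varphi\circ\log$, $X_i=e^{\lambda_i}$ and $U_{ij}=\sqrt{X_iX_j}\,Z_{ij}$. The divided-difference formula for derivatives of matrix functions gives
$$D^2\psi[U,U^*]=\sum_{i,j}\frac{\chi'(X_i)-\chi'(X_j)}{X_i-X_j}|U_{ij}|^2,\qquad D\psi[U^*X^{-1}U]=\sum_{i,j}\frac{\chi'(X_j)}{X_i}|U_{ij}|^2 .$$
In the sum of these two expressions, the coefficient of $|Z_{ij}|^2$ is
$$X_j\,\frac{X_i\chi'(X_i)-X_j\chi'(X_j)}{X_i-X_j}.$$
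Since $X_i\chi'(X_i)=\varphi'(\lambda_i)$, the formula follows. For $\varphi'(\lambda)=\sinh2\lambda$, the coefficient is $\cosh(\lambda_i+\lambda_j)(1+e^{\lambda_j-\lambda_i})\ge1$. ∎

### B.3 Proof of Theorem 1

In (a) and (b), $h$ is $\alpha$-strongly geodesically convex. Since $\mathcal J(x)\le e^{d\|x\|}$, we have $Z_R<\infty$. Part (a) is Lemma 4 with $\psi=h$.

For (b), let $\psi=\frac\alpha2|\log X|^2$. The operator $\operatorname{ad}_x$ preserves $\mathfrak g$. By Lemma 5, $\mathcal L_\psi^{-1}$ is therefore the function $(e^t-1)/(\alpha t)$ of $\operatorname{ad}_x$. As $\Gamma_f$ is Hermitian, we may symmetrize in $t$. Lemma 4 gives

$$\operatorname{Var}f\le\frac1\alpha\,\mathbb E\,W_f,\qquad W_f:=\sum_{i,j}S(\lambda_i-\lambda_j)\,|(\Gamma_f)_{ij}|^2 . \tag{B.1}$$

Now
$$S(t)=S(t/2)^2\,\tfrac t2\coth\tfrac t2\le S(t/2)^2\,(1+|t|/2),$$
and $|\lambda_i-\lambda_j|\le2\|x\|$. With (3.1), this yields

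$$W_f\le(1+\|x\|)|\nabla\tilde f|^2\qquad\text{and}\qquad W_f\le S(2\|x\|)|\Gamma_f|^2 . \tag{B.2}$$

This proves (b).

For (c), take $\alpha=2/(nR^2)$, so that $0\le\psi\le1$ on $B_R$. Let $\pi'$ be the Gibbs distribution of $h+\psi$ on $B_R$. Then $c\le d\pi_R/d\pi'\le ec$ for some $c>0$. Applying (B.1) to $\pi'$,
$$\operatorname{Var}_{\pi_R}f\le ec\operatorname{Var}_{\pi'}f\le\frac{ec}{\alpha}\int W_f\,d\pi'\le\frac e\alpha\int W_f\,d\pi_R .$$
Since $e/\alpha\le2nR^2$, (B.2) finishes the proof. ∎

## C Analysis of the Algorithms

### C.1 Proof of Theorem 2(a)

**Step 0: The algorithm.** Since $|(\log S)'|\le1$, differentiating $\log\mathcal J(x)=\operatorname{tr}_{\mathfrak g}\log S(\frac12\operatorname{ad}_x)$ shows that $\log\mathcal J$ is $d$-Lipschitz. So $V_0=\tilde h-\log\mathcal J$ is $L_0$-Lipschitz on $B_{R+2}$, where $L_0=L+d$. Define
$$V(x)=V_0(x)+25\Theta\,(\|x\|-R)_+\quad\text{on }B_{R+2},$$
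and $V=+\infty$ elsewhere. Let $d\mu\propto e^{-V}dx$. Then $V$ is $26\Theta$-Lipschitz on $B_{R+2}$, and $\mu$ conditioned on $B_R$ is $\pi_R$.

Put $\delta=1/(26\Theta)$, and start uniformly in $\{|x|<1\}$. At each step, stay put with probability $1/2$. Otherwise draw $u$ uniformly from $\{u\in\mathfrak p:|u|\le\delta\}$, and move to $x+u$ with probability $\min\{1,e^{V(x)-V(x+u)}\}$. This kernel $\mathsf P$ is reversible for $\mu$ and positive semidefinite.

**Step 1: Tail bound.** Under $e^{-V_0}dx$, the variable $\|x\|$ has density
$$m(s)=s^{d-1}\int_{\|\theta\|=1}e^{-V_0(s\theta)}\,d\theta,$$
where $d\theta$ is the cone measure. Since $|\theta|\le\sqrt n$, the function $\log m$ is Lipschitz on $[\frac12,R+2)$ with constant $2d+L_0\sqrt n\le3\Theta$. Hence, for $t\ge0$,
$$\int_{B_R}e^{-V}\ge m(R)\int_0^{1/2}e^{-3\Theta s}ds\ge\frac{m(R)}{6\Theta},\qquad\int_{\|x\|\ge R+t}e^{-V}\le\frac{m(R)}{22\Theta}e^{-22\Theta t}.$$
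It follows that

$$\mu(B_R)\ge\tfrac34,\qquad\mu(B_{R+1}^c)\le e^{-22\Theta}. \tag{C.1}$$

**Step 2: Transfer to the walk.** We compare Dirichlet forms by smoothing, as in [7]. Let $f$ be bounded and measurable, let $\mathbb E_u$ denote the average over $|u|\le\delta$, and put
$$A_f(x)=\mathbb E_u\big(f(x+u)-f(x)\big)^2 .$$
Proposals from $B_{R+1}$ are accepted with probability at least $1/e$. So the Dirichlet form of $\mathsf P$ satisfies

$$\mathcal E(f)\ge\frac1{4e}\int_{B_{R+1}}A_f\,d\mu . \tag{C.2}$$

Let $\kappa(u)=c_d\min\{1,d(1-|u|/\delta)\}$ on $|u|\le\delta$, normalized by $\mathbb E_u\kappa=1$. Then $c_d\le4$, because $(1-1/d)^d\ge1/4$ for $d\ge2$ and $c_1=2$. The function $\bar f(x)=\mathbb E_u[f(x+u)\kappa(u)]$ is $C^1$ on $B_{R+1}$, with
$$\nabla\bar f(x)=-\mathbb E_u\big[(f(x+u)-f(x))\nabla\kappa(u)\big].$$
By rotational symmetry, $\mathbb E_u\langle\nabla\kappa,w\rangle^2\le16d/\delta^2$ for every unit vector $w$. Cauchy–Schwarz gives

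$$|\bar f-f|^2\le4A_f,\qquad|\nabla\bar f|^2\le16d\,\delta^{-2}A_f . \tag{C.3}$$

The penalty in $V$ is completely convex by Lemma 1. Theorem 1(c) therefore applies to $\mu$ conditioned on $B_{R+1}$, with Euclidean Poincaré constant at most $24nR^3$.

Let $c$ be the mean of $\bar f$ under this conditional law. Bound $(f-c)^2$ by $2(f-\bar f)^2+2(\bar f-c)^2$ on $B_{R+1}$, and by $\operatorname{osc}(f)^2$ outside. Then (C.1)–(C.3) give

$$\operatorname{Var}_\mu f\le\tau\,\mathcal E(f)+e^{-22\Theta}\operatorname{osc}(f)^2,\qquad\tau=CndR^3\Theta^2 . \tag{C.4}$$

This is a weak Poincaré inequality in the sense of [1, 22].

**Step 3: Mixing.** Let $f_t$ be the density of the $t$-th iterate with respect to $\mu$. The set $B_{R+2}$ lies in the Euclidean ball of radius $3R\sqrt n$, so
$$f_0\le(3R\sqrt n)^d\,e^{4L_0R\sqrt n}\le e^{7\Theta}.$$
By reversibility $f_t=\mathsf P^tf_0$, so $0\le f_t\le e^{7\Theta}$ for all $t$. Positive semidefiniteness and (C.4) give
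$$\operatorname{Var}_\mu f_{t+1}\le\operatorname{Var}_\mu f_t-\mathcal E(f_t)\le(1-\tau^{-1})\operatorname{Var}_\mu f_t+\tau^{-1}e^{-8\Theta}.$$
Also $\operatorname{Var}_\mu f_0\le e^{7\Theta}$. After $\lceil15\tau\Theta\rceil$ steps the variance is at most $2e^{-8\Theta}$. The total variation distance to $\mu$ is then at most $e^{-4\Theta}\le\varepsilon/8$.

**Step 4: Output.** Make $\lceil\log_2(2/\varepsilon)\rceil$ independent runs. Return $e^x$ for the first endpoint $x$ in $B_R$, or $I$ if there is none. By (C.1), the latter has probability at most $\varepsilon/2$. An endpoint conditioned to lie in $B_R$ is within distance $2(\varepsilon/8)/(3/4)=\varepsilon/3$ of $\pi_R$. The total number of evaluations is $O(\tau\Theta\log(1/\varepsilon))$. ∎

### C.2 Proof of Theorem 2(b)

Let $Z(t)=\int_{B_R}e^{-V_0(x)-t|x|^2/2}dx$, so that $Z(0)=Z_R$. For a standard Gaussian $\xi\in\mathfrak p$,
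$$Z(t)=(2\pi/t)^{d/2}e^{-V_0(0)}\;\mathbb E\Big[\mathbf 1_{\|\xi\|<R\sqrt t}\;e^{V_0(0)-V_0(\xi/\sqrt t)}\Big].$$
Take $t_*=CdL_0^2/\varepsilon^2$. At $t=t_*$ the exponent has modulus at most $\varepsilon|\xi|/\sqrt{Cd}$, and the indicator fails with probability at most $d/t_*$. For large $C$ the expectation therefore lies in $[1-\varepsilon/4,1+\varepsilon/4]$.

Divide $[0,t_*]$ into $N=\lceil nR^2t_*\rceil$ intervals of length $\Delta$. Each ratio $Z(t+\Delta)/Z(t)$ is the mean of $e^{-\Delta|x|^2/2}\in[\frac12,1]$ under the Gibbs distribution of $h+\frac t2|x|^2$. This potential satisfies Assumption 1, and Assumption 2 with constant $L+3t_*R\sqrt n$.

By part (a) and Hoeffding's inequality, polynomially many samples estimate each ratio within a factor $1\pm\varepsilon/(8N)$, with failure probability at most $1/(4N)$. Dividing the approximation of $Z(t_*)$ by the product of these estimates proves the claim. ∎

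### C.3 Proof of Corollary 1

(a) Put $D=\sqrt n\log b$. Then $|x|-D\le\mathrm d(e^x,P_i)\le|x|+D$, and $1\le\mathcal J(x)\le e^{d|x|}$. So the total mass of $e^{-\tilde h}\mathcal J$ is at least $e^{-\alpha D^2}(\pi/\alpha)^{d/2}$. For $|x|\ge\max\{2D,16d/\alpha\}$, the density is at most $e^{-\alpha|x|^2/16}$. For $R$ above this threshold, the probability of $\{|x|\ge R\}$ is therefore at most
$$32^{d/2}\exp(\alpha D^2-\alpha R^2/32).$$
This is at most $\varepsilon/2$ when
$$R=C\Big(1+D+d/\alpha+\sqrt{(d+\log(1/\varepsilon))/\alpha}\Big).$$
By Lemma 2, Assumption 2 holds with $L=\alpha b(3R\sqrt n+D)$. Apply Theorem 2(a) with accuracy $\varepsilon/2$.

(b) Apply Lemma 2(1) and Theorem 2(a) with $R=\log a$.

(c) Let $\mathcal K_t=\{\phi\le t\}\cap B_R$. The function $\tilde\phi$ is convex along rays from $0$, and $\tilde\phi(0)\le-1$. Hence $\mathcal K_t\subseteq(1+t)\mathcal K_0$ in $\mathfrak p$. Since $\log\mathcal J$ is $d$-Lipschitz, $\mathrm{vol}(\mathcal K_t)\le e^{\gamma t}\mathrm{vol}(\mathcal K_0)$ with $\gamma=2dR\sqrt n$. For $A>\gamma$,
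$$\mathrm{vol}(\mathcal K_0)\le\int_{B_R}e^{-A\phi_+}\,d\mathrm{vol}=\int_0^\infty Ae^{-At}\,\mathrm{vol}(\mathcal K_t)\,dt\le\frac A{A-\gamma}\mathrm{vol}(\mathcal K_0).$$
Take $A=8\gamma/\varepsilon$, and apply Theorem 2(b) to $h=A\phi_+$ with accuracy $\varepsilon/2$. ∎

## D Proof of Theorem 3

### D.1 The complex case

The three quadratic forms in (6.1) are $|g^{\otimes4}v|^2$, $|g\Sigma g^{\mathsf T}|^2$ and $|g^{-\mathsf T}\Sigma g^{-1}|^2$. So $h$ is completely convex by Lemma 1. With $R=\log a$, we have $|\Gamma_h|\le4\beta+CTna^2$ on $B_{R+2}$. Lemma 2 and Theorem 2 now apply.

Polynomially many bits of precision suffice. The walk only adds increments, tests membership in $B_R$ or $B_{R+2}$, and compares uniform variables with acceptance probabilities. The proposal densities are at most $e^{\operatorname{poly}}$, and $V$ is polynomially Lipschitz. So the rounded and exact walks can be coupled to make the same decisions, except with exponentially small probability.

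### D.2 The real case

**Step 0: The instance.** We reduce from positive 1-in-3 SAT, which is NP-complete [23; 16, LO4]. The input is a set of three-element subsets of $\{1,\dots,k\}$, called clauses. The question is whether some $\omega\in\{\pm1\}^k$ has exactly one $+1$ in each clause. Define
$$Q(s)=\sum_i(s_i^2-1)^2+\sum_{\text{clauses }\{i,j,l\}}(s_i+s_j+s_l+1)^2,\qquad s\in\mathbb R^k .$$

If $\omega$ is a solution and $|s-\omega|\le1$, then

$$Q(s)\le12k^3|s-\omega|^2. \tag{D.1}$$

If there is no solution, then $Q\ge1$ everywhere. To see this, let $\omega$ be a sign vector of $s$, so that $|s_i-\omega_i|\le|s_i^2-1|$. Some clause has $|\omega_i+\omega_j+\omega_l+1|\ge2$. Four of the quantities squared in $Q$ therefore have moduli summing to at least $2$, and Cauchy–Schwarz gives $Q(s)\ge1$.

Let $v$ be an integer tensor representing the quartic form
$$\langle v,w^{\otimes4}\rangle=4w_0^4\,Q\big(2kw_1/w_0,\dots,2kw_k/w_0\big),\qquad w=(w_0,\dots,w_{n-1}),$$
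with one entry for each monomial. Then $64k^4\le|v|\le\operatorname{poly}(k)$. Set
$$n=64k+2,\qquad\beta=4k,\qquad T=200n^4,\qquad a=e^R=2^{150}|v|^{16}.$$
The instance has polynomial size. Let $\mathcal B$ be the domain of $\pi^{\mathbb R}$, and let $\nu$ be the Gibbs distribution of the same instance with $\beta=0$. Define
$$E(X)=\log\langle v,X^{\otimes4}v\rangle-4R,\qquad\mathcal Z=\mathbb E_\nu\,e^{-4kE}.$$
Then $d\pi^{\mathbb R}=\mathcal Z^{-1}e^{-4kE}d\nu$. Since $E\le\log|v|^2$ on $\mathcal B$,

$$\mathcal Z\ge|v|^{-8k}. \tag{D.2}$$

**Step 1: Tube coordinates.** Let $\mathfrak n$ be the space of real symmetric matrices that anticommute with $\Sigma$. Its orthogonal complement $\mathfrak n^\perp$ consists of those that commute with $\Sigma$. The set $\mathcal N=\exp\mathfrak n$ is the fixed set of the isometry $X\mapsto\Sigma X^{-1}\Sigma$, so it is totally geodesic. Its points are
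$$Y=\exp\left(r\begin{pmatrix}0&\xi^{\mathsf T}\\ \xi&0\end{pmatrix}\right),\qquad r\ge0,\quad\xi\in\mathbb S^{64k},$$
and its volume is proportional to $\sinh^{64k}(r/2)\,dr\,d\xi$.

The matrix $Y$ has eigenvalue $e^r$ on $(1,\xi)/\sqrt2$, and its other eigenvalues are at most $1$. Put $y=(\xi_1,\dots,\xi_k)$. Expanding $v$ in an eigenbasis of $Y^{\otimes4}$ gives

$$e^{4r}Q(2ky)^2\le\langle v,Y^{\otimes4}v\rangle\le e^{4r}Q(2ky)^2+e^{3r}|v|^2 . \tag{D.3}$$

Since $\mathcal P_n(\mathbb R)$ is a Hadamard manifold, the normal exponential map of $\mathcal N$ is a diffeomorphism. Thus every $X$ is uniquely of the form
$$X=Y^{1/2}e^zY^{1/2},\qquad Y\in\mathcal N,\quad z\in\mathfrak n^\perp .$$
Congruence by $Y^{1/2}$ is an isometry that preserves $\mathcal N$. Hence $d\mathrm{vol}=j(z)\,dz\,d\mathrm{vol}_{\mathcal N}(Y)$, with $j$ independent of $Y$. By the Jacobi equation, $j$ is a product of at most $n^2$ factors $\cosh t$ or $S(t)$, with $|t|\le\|z\|$. So $1\le j(z)\le e^{n^2|z|}$.

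Because $Y^{1/2}\Sigma Y^{1/2}=\Sigma$, the second term of (6.1) equals $T(2n+p(z))$, where
$$p(z)=\operatorname{tr}(e^{2z}+e^{-2z})-2n .$$
Because $e^{-|z|}Y\preceq X\preceq e^{|z|}Y$, we have

$$|E(X)-E(Y)|\le4|z|, \tag{D.4}$$

and $r+|z|<R$ implies $X\in\mathcal B$.

Conversely, $X\in\mathcal B$ implies $r<R$. Indeed, $Y$ is the midpoint of $X$ and $\Sigma X^{-1}\Sigma=Y^{1/2}e^{-z}Y^{1/2}$. Both lie in $\mathcal B$, which is geodesically convex by Lemma 1.

It follows that $\nu$ is a product law $\mathbb P$ conditioned on $\{X\in\mathcal B\}$. Under $\mathbb P$, the following variables are independent:

- $\xi$, which is uniform on the sphere;
- $r$, with density proportional to $\sinh^{64k}(r/2)$ on $[0,R]$;
- $z$, with density proportional to $e^{-Tp(z)}j(z)$.

Below, $\mathbb E$ without a subscript refers to $\mathbb P$.

**Step 2: The laws of $r$ and $z$.** The logarithmic derivative of the density of $r$ is $32k\coth(r/2)\ge32k$. So $R-r$ is stochastically dominated by an exponential variable of rate $32k$, and

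$$\mathbb E\,e^{24k(R-r)}\le4. \tag{D.5}$$

On $[R-1,R]$ the logarithmic derivative is at most $64k$. The density is increasing, so it never exceeds $65k$. Thus $\mathbb P\big(R-r>\frac1{200k}\big)\ge\frac23$.

Next, $p(z)\ge4|z|^2$ for all $z$, and $p(z)\le6|z|^2$ when $|z|\le1$. Also $n^2|z|\le T|z|^2+1$. With $D=\dim\mathfrak n^\perp\le n^2$,
$$\mathbb E\,e^{T|z|^2}\le\frac{e\int e^{-2T|z|^2}dz}{\int_{|z|\le1}e^{-6T|z|^2}dz}\le2e\cdot3^{D/2}\le e^{n^2}.$$
Use $400k|z|\le\frac14+(400k)^2|z|^2$, Jensen's inequality, and $T\ge4(400kn)^2$. This gives

$$\mathbb E\,e^{400k|z|}\le e^{1/2}\le2. \tag{D.6}$$

By Markov's inequality, $\mathbb P\big(|z|\le\frac1{200k}\big)\ge\frac12$. Consequently the event
$$\mathcal G=\Big\{R-r>\tfrac1{200k},\ |z|\le\tfrac1{200k}\Big\}$$
has probability at least $1/3$, is independent of $\xi$, and implies $X\in\mathcal B$. In particular $\nu\le3\,\mathbb P$.

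**Step 3: Unsatisfiable instances.** Here $Q\ge1$, so (D.3) and (D.4) give $E(X)\ge-4(R-r)-4|z|$. By (D.5) and (D.6),
$$\mathbb E_\nu\,e^{-6kE}\le3\cdot4\cdot2=24 .$$
Hence $\mathcal Z\le24$. Together with (D.2), we also obtain

$$\pi^{\mathbb R}\big(E\le-\tfrac R2+1\big)\le\frac{24\,e^{2k(1-R/2)}}{\mathcal Z}\le24\Big(\frac{e^2|v|^8}a\Big)^k<\frac1{100}. \tag{D.7}$$

**Step 4: Satisfiable instances.** Let $\omega$ be a solution and $y^*=\omega/(2k)$, so that $|y^*|\le\frac12$. The density of $y$ on the unit ball of $\mathbb R^k$ is $c\,(1-|y|^2)^{(63k-1)/2}$, where $c$ is at least the reciprocal of the volume of that ball. Therefore
$$\mathbb P\big(|y-y^*|\le a^{-1/2}\big)\ge2^{-64k}a^{-k/2}.$$
On this event, (D.1) gives $Q(2ky)\le48k^5/a\le a^{-1/2}$. If $\mathcal G$ also holds, then (D.3) and (D.4) give $e^{E(X)}\le3|v|^2/a$. By the choice of $a$,
$$\mathcal Z\ge\tfrac13\,2^{-64k}a^{-k/2}\Big(\frac a{3|v|^2}\Big)^{4k}\ge a^{3k}.$$
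It follows that

$$\pi^{\mathbb R}\big(E\ge-\tfrac R2-1\big)\le\frac{e^{4k}a^{2k}}{\mathcal Z}\le\Big(\frac{e^4}a\Big)^k<\frac1{100}. \tag{D.8}$$

**Step 5: Deciding satisfiability.** Given a sample within total variation $1/4$ of $\pi^{\mathbb R}$, compute $E(X)$ within $1/2$ and accept if the result is below $-R/2$. By (D.7) and (D.8), the error probability is less than $1/3$.

Alternatively, observe that
$$\mathcal Z=a^{16k}\,\frac{Z^{\mathbb R}|_{\beta=4k}}{Z^{\mathbb R}|_{\beta=0}}.$$
Estimates of both partition functions within a factor $2^n$ determine $\mathcal Z$ within a factor $2^{2n}$. This separates $\mathcal Z\le24$ from $\mathcal Z\ge a^{3k}$, because $a^{3k}\ge2^{450k}>24\cdot2^{4n}$.

Either algorithm would give $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. ∎
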